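# Reusing samples in the estimation of mutual information

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Bayesian experimental design (Lindley, 1956) and contrastive learning (van den Oord et al., 2018) both call for estimates of the mutual information

$$I=\mathbb{E}_{p(\mathbf x,\mathbf y)}\left[\log\frac{p(\mathbf y|\mathbf x)}{p(\mathbf y)}\right].\tag{1}$$

We suppose that we can sample the joint distribution and evaluate $p(\mathbf y|\mathbf x)$. If we could also evaluate $p(\mathbf y)$, we would use the *oracle estimator*

$$\hat I_n=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf y_i|\mathbf x_i)}{p(\mathbf y_i)}.\tag{2}$$

Practical methods replace $p(\mathbf y_i)$ by an average of likelihoods over contrastive samples. This gives the Nested Monte Carlo (NMC) upper bound (Ryan, 2003) and the Prior Contrastive Estimation (PCE) lower bound (Foster et al., 2020). To save simulations, the contrastive samples are often shared between terms, or taken from $\mathbf x_1,\dots,\mathbf x_n$ themselves, as in the leave-one-out (LOO) estimator (Poole et al., 2019; see also Huan and Marzouk, 2013).

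Foster (2021) describes several such schemes, observes that reuse does not affect the expectation, and analyses the case of independent samples. We ask what else reuse can change, in the worst case over all models. In particular, *is an upper bound still an upper bound on the one run that we observe?*

With fresh samples, Markov's Inequality shows that NMC falls $t$ below $\hat I_n$ with probability at most $e^{-nt}$. This is the argument of Grosse et al. (2015). Our main result is that a bound of the same form, $e^{-nt/400}$, holds for **every model and every fixed pattern of reuse**, without moment conditions. It follows that reuse can at most triple the mean absolute error of NMC, up to $\mathcal O(1/n)$, although it can multiply the variance by almost $n$. PCE behaves in the opposite way. Reuse within a batch multiplies its variance by at most 14, but its one-sided guarantee fails for some other patterns.

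The best general bound that we know of comes from the generalised Hölder Inequality of Finner (1992). It gives $e^{-nt/k}$ when each sample enters at most $k$ terms. For LOO we have $k=n$, so this bound does not improve with the sample size. Wasserman et al. (2020) avoid the difficulty by splitting or ordering the data, which changes the statistic. The leave-one-out concentration inequalities of Avelin and Viitasaari (2022) need logarithmic Sobolev and stability assumptions. Liang and Veeravalli (2022, proof of Lemma III.1) state a bound with the independent-sample exponent for products of leave-one-out likelihood ratios, using only that each factor has mean one. Theorem 1(c) shows that this cannot hold in that generality.

## 2 Nested Monte Carlo with reused samples

Let $(\mathbf x_j,\mathbf y_j)_{j=1}^N$ be i.i.d. from $p(\mathbf x,\mathbf y)$, with $N\ge n$. A *pattern* is a fixed list $S=(S_1,\dots,S_n)$ of sets $S_i\subseteq\{1,\dots,N\}\setminus\{i\}$, each of size $m\ge1$. It defines the estimator

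$$A_S=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf y_i|\mathbf x_i)}{\frac1m\sum_{j\in S_i}p(\mathbf y_i|\mathbf x_j)}\in(-\infty,\infty].\tag{3}$$

In the notation of Foster (2021), disjoint sets outside $\{1,\dots,n\}$ give $A_{n,m}$, one common set outside $\{1,\dots,n\}$ gives $A'_{n,m}$, and $S_i=\{1,\dots,n\}\setminus\{i\}$ gives the LOO estimator $\tilde A_n$. Mini-batches, sliding windows and cross-fitting are further examples. In every case,

$$e^{n(\hat I_n-A_S)}=\prod_{i=1}^nR_i,\qquad\text{where } R_i=\frac1m\sum_{j\in S_i}\frac{p(\mathbf y_i|\mathbf x_j)}{p(\mathbf y_i)}.\tag{4}$$

For $A_{n,m}$ and $A'_{n,m}$, conditioning on the contrastive samples shows that this product has mean one. When the samples serve as contrasts for one another, its mean can be arbitrarily large.

**Theorem 1** (Lower tail of $A_S$)**.** *For every model, every pattern and every $t\ge0$:*

*(a) $\mathbb E\big[e^{n(\hat I_n-A_S)/400}\big]\le1$, and hence $\mathbb P(A_S\le\hat I_n-t)\le e^{-nt/400}$.*

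*(b) $\mathbb P(A_S\le \hat I_n-\log2-t)\le e^{-nt/2}$.*

*The exponent $1/2$ is optimal in the following sense.*

*(c) If $n$ is even and $\theta>1/2$, there is no constant $C_n$ such that $\mathbb P(\tilde A_n\le\hat I_n-t)\le C_ne^{-\theta nt}$ for all models and all $t\ge0$.*

*Proof.* For (a), we use Theorem 6, which is proved in Section 4. Take $z_j=(\mathbf x_j,\mathbf y_j)$. For $i\le n$, put $w_{ij}=\mathbf 1\{j\in S_i\}/m$ and $k_{ij}(z_j,z_i)=w_{ij}\,p(\mathbf y_i|\mathbf x_j)/p(\mathbf y_i)$, read as zero if $p(\mathbf y_i)=0$. For $i>n$, put $k_{ij}=w_{ij}=1/(N-1)$, so that $R_i=1$. Theorem 6 and (4) give the moment bound, and Markov's Inequality gives the tail bound.

For (b), write $R_i=F_i+G_i$, where $F_i$ collects the terms with $j<i$ and $G_i$ those with $j>i$. Let $f_i$ and $g_i=1-f_i$ be the corresponding fractions of $S_i$. Revealing the samples in increasing order gives $\mathbb E\prod_i(F_i+\frac12)=\prod_i(f_i+\frac12)$. Decreasing order gives the same identity for $G_i$ and $g_i$. Since $R_i\le2(F_i+\frac12)(G_i+\frac12)$, the Cauchy–Schwarz Inequality yields

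$$\mathbb E\prod_iR_i^{1/2}\le2^{n/2}\prod_i\sqrt{(f_i+\tfrac12)(g_i+\tfrac12)}\le2^{n/2}.\tag{5}$$

Markov's Inequality gives (b).

For (c), let $\mathbf x=\mathbf y$ be uniform on $K\ge n$ symbols. With probability $K^{-n/2}$ we have $\mathbf x_1=\mathbf x_2$, $\mathbf x_3=\mathbf x_4$, and so on. On this event every $R_i$ is at least $K/(n-1)$. Take $t=\log(K/(n-1))$ and let $K\to\infty$. □

We have not determined the best constant in (a). The theorem places it between $1/400$ and $1/2$.

As $\hat I_n$ is an i.i.d. average, classical deviation bounds now transfer to every pattern through

$$\mathbb P(A_S\le I-s-t)\le\mathbb P(\hat I_n\le I-s)+e^{-nt/400}.\tag{6}$$

A one-sided tail bound also controls absolute deviations, an argument used by Burda et al. (2016) for a single importance sampling estimate.

**Corollary 2** (Mean absolute error of $A_S$)**.** *Suppose that $I$ and the bias $b_m=\mathbb E[A_{n,m}]-I$ are finite. Then, for every pattern,*

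$$\mathbb E|A_S-\hat I_n|\le b_m+\frac{800}n\qquad\text{and}\qquad\mathbb E|A_S-I|\le3\,\mathbb E|A_{n,m}-I|+\frac{802}n.\tag{7}$$

*Proof.* The difference $D=A_S-\hat I_n$ has mean $b_m$. Integrating Theorem 1(a) over $t$ shows that its negative part has mean at most $400/n$. The first claim follows from $|D|=D+2D_-$.

For $A_{n,m}$, built on the same outer samples, the tail bound $e^{-nt}$ gives $\mathbb E|A_{n,m}-\hat I_n|\le b_m+2/n$. The second claim follows from the triangle inequality and $b_m\le\mathbb E|A_{n,m}-I|$. □

Under the conditions of Theorem 1 of Foster (2021), we have $b_m=\mathcal O(1/m)$. If $m/\sqrt n\to\infty$, then $A_S$ obeys the same Central Limit Theorem as the oracle, along any sequence of patterns. No uniform comparison like (7) holds for the variance.

**Proposition 3** (Variance of $\tilde A_n$)**.** *Let $n\ge2$. Over finite models with strictly positive likelihood and $\mathrm{Var}[A_{n,n-1}]>0$,*

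$$n-1\le\sup\frac{\mathrm{Var}[\tilde A_n]}{\mathrm{Var}[A_{n,n-1}]}\le n.\tag{8}$$

*Proof.* Write $\tilde A_n=\frac1n\sum_iT_i$. The ratio equals $\mathrm{Var}[\sum_iT_i]/(n\mathrm{Var}[T_1])$, which is at most $n$ by Cauchy–Schwarz.

For the lower bound, let $\mathbf x=0$ with probability $\pi$, and otherwise let $\mathbf x$ be uniform on $\{1,\dots,K\}$. For $\mathbf y,k\in\{1,\dots,K\}$, set

$$p(\mathbf y|0)=1/K,\qquad p(\mathbf y|k)=(1-\eta)\mathbf 1\{\mathbf y=k\}+\eta/K.$$

We take three limits in turn. As $\eta\to0$, the vector $(T_i/\log(1/\eta))_i$ stays bounded. It converges in law to the indicators, under the model with $\eta=0$, of the events $\{\mathbf x_j\notin\{0,\mathbf y_i\}\text{ for all }j\ne i\}$. As $K\to\infty$, we may replace these events by $E_i=\{\mathbf x_j\neq0\text{ for all }j\ne i\}$.

The sum $\sum_i\mathbf 1_{E_i}$ equals $n$, $1$ or $0$ according as the sample contains no zero, one zero or several. As $\pi\to0$, its variance is asymptotic to $n(n-1)^2\pi$, whilst $\mathrm{Var}[\mathbf 1_{E_1}]\sim(n-1)\pi$. The ratio therefore tends to $n-1$. □

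## 3 Prior Contrastive Estimation and InfoNCE with reused samples

The PCE estimator $B_S$ is obtained from (3) by averaging over $S_i\cup\{i\}$ in the denominator. We write $B_{n,m}$ for the version with fresh samples. Reuse within a batch gives

$$\tilde B_n^{(\kappa)}=\frac1n\sum_{i=1}^n\log\frac{\kappa(\mathbf x_i,\mathbf y_i)}{\frac1n\sum_{j=1}^n\kappa(\mathbf x_j,\mathbf y_i)}\tag{9}$$

with $\kappa(\mathbf x,\mathbf y)=p(\mathbf y|\mathbf x)$, and we denote this case by $\tilde B_n$. For a general positive $\kappa$, (9) is InfoNCE (van den Oord et al., 2018). For this pattern, the one-sided guarantee is preserved exactly.

**Proposition 4** (Upper tail of $\tilde B_n^{(\kappa)}$)**.** *Let $\kappa$ be the likelihood or any fixed positive function. Then $\mathbb P(\tilde B^{(\kappa)}_n\ge\hat I_n+t)\le e^{-nt}$.*

*Proof.* Given $X=(\mathbf x_1,\dots,\mathbf x_n)$, the $\mathbf y_i$ are independent. With $0/0=0$, this gives

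$$\mathbb E\left[e^{n(\tilde B_n^{(\kappa)}-\hat I_n)}\,\middle|\,X\right]\le\prod_{i=1}^n\int p(\mathbf y)\frac{\kappa(\mathbf x_i,\mathbf y)}{\frac1n\sum_j\kappa(\mathbf x_j,\mathbf y)}\,d\mathbf y.\tag{10}$$

The integrals sum to at most $n$, so their product is at most one. Now apply Markov's Inequality. □

Unlike Theorem 1, this does not extend to all patterns, even with a smaller constant. Let $\mathbf x=\mathbf y$ be a fair bit, so that $\hat I_n=\log2$.

- Suppose all terms share $m\ge4$ contrastive samples. With probability $2^{-m}$ these all equal 1, and then $B_S\to\frac12\log(m+1)>\log 2$ as $n\to\infty$. The probability of a fixed overshoot does not tend to zero.
- Suppose $n=2m\ge4$ and each half of the sample supplies the contrasts for the other. With probability $2^{-n}$, the first half is all zeros and the second all ones, so $B_S-\hat I_n=\log\frac{m+1}2$. A bound $e^{-\theta nt}$ would need $\theta\le\log2/\log\frac{m+1}2$, which tends to zero.

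The variance of $\tilde B_n$, on the other hand, is much more robust than that of $\tilde A_n$. We use the Efron–Stein Inequality (Boucheron et al., 2013, Theorem 3.1): if $J$ and $J_i$ are square integrable functions of independent variables, and $J_i$ does not depend on the $i$th variable, then $\mathrm{Var}[J]\le\sum_i\mathbb E[(J-J_i)^2]$. Antos and Kontoyiannis (2001) bounded the variance in this way in the discrete noiseless case, where $\tilde B_n$ is the plug-in entropy, obtaining $\mathcal O(\log^2n/n)$. We obtain a comparison that holds model by model.

**Theorem 5** (Variance of $\tilde B_n$)**.** *For every model and every $n\ge2$,*

$$\mathrm{Var}[\tilde B_n]\le14\,\mathrm{Var}[B_{n,n-1}].\tag{11}$$

*Proof.* Write $P_j=p(\cdot|\mathbf x_j)$, $Q=\sum_{j=1}^nP_j$, $W_i=P_i(\mathbf y_i)/Q(\mathbf y_i)$ and $W=W_1$. By exchangeability, for any $\psi\ge0$,

$$\mathbb E[\psi(W)]=\frac1n\mathbb E\int\sum_jP_j\,\psi(P_j/Q)\,d\mathbf y.\tag{12}$$

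Since $w\log^2w\le4/e^2$ on $(0,1]$, the variance $s^2=\mathrm{Var}[\log W]$ is finite. We have $\mathrm{Var}[B_{n,n-1}]=s^2/n$. The $W_i$ are independent given $X$, so

$$n^2\mathrm{Var}[\tilde B_n]\le ns^2+\mathrm{Var}[J],\qquad\text{where } J=\int\sum_jP_j\log\frac{P_j}Q\,d\mathbf y.\tag{13}$$

Let $J_{-1}$ be the same integral computed without $\mathbf x_1$. Put $g(w)=\frac{1-w}w\log(1-w)$, with $g(1)=0$. Then

$$J-J_{-1}=\int\left(P_1\log\frac{P_1}Q+(Q-P_1)\log\frac{Q-P_1}Q\right)d\mathbf y=\mathbb E[\log W+g(W)\,|\,X].$$

We may add a constant to $J_{-1}$, so Efron–Stein and symmetry give

$$\mathrm{Var}[J]\le n\,\mathrm{Var}[\log W+g(W)].\tag{14}$$

The derivative of $g$ with respect to $\log w$ is $-\log(1-w)/w-1$. It increases from zero, is below one at $w=3/4$, and is unbounded near $w=1$. We therefore split $g=g_1+g_2$, where $g_1=g$ on $(0,\frac34]$ and $g_1(w)=c\log w$ on $[\frac34,1]$. Continuity fixes $c=\log4/(3\log\frac43)<1.61$.

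The function $\log w+g_1(w)$ is $2.61$-Lipschitz in $\log w$, so $\log W+g_1(W)$ has standard deviation at most $2.61s$. By convexity in $\log w$, we have $g\le g_1\le0$ on $[\frac34,1]$, and so $|g_2|\le|g|$ there. Hence

$$\mathbb E[g_2(W)^2]\le\frac{16}{3e^2}\,\tau,\qquad\text{where }\tau=\mathbb E\left[\frac{1-W}W\mathbf 1\{W>\tfrac34\}\right].\tag{15}$$

It remains to bound $\tau$. Clearly $\mathbb P(W>\frac34)\ge3\tau$. If one $P_j$ exceeds $3Q/4$ at some point, then all the others are below $Q/4$ there. Thus

$$\sum_jP_j\mathbf 1\{P_j<Q/4\}\ge\sum_j(Q-P_j)\mathbf 1\{P_j>3Q/4\},$$

and (12) gives $\mathbb P(W<\frac14)\ge\tau$. The values of $\log W$ on these two events are at least $\log3$ apart, so

$$s^2\ge\min_{a}\left[3\tau a^2+\tau(\log3-a)^2\right]=\tfrac34\tau\log^23.$$

With (15), this shows that $\mathbb E[g_2(W)^2]\le0.81s^2$. The right side of (14) is then at most $n(2.61+0.9)^2s^2\le13ns^2$, and (13) completes the proof. □

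The constant in (11) cannot be less than 2. Let $\mathbf x=\mathbf y$ be uniform on $K$ symbols and let $K\to\infty$. Single coincidences then dominate, so $n^2\mathrm{Var}[\tilde B_n]\sim\binom n2(2\log2)^2/K$, whereas $ns^2\sim n(n-1)(\log2)^2/K$.

## 4 A product inequality for leave-one-out sums

We now prove the inequality behind Theorem 1(a). It concerns arbitrary independent variables and can be read separately from the preceding sections.

**Theorem 6** (Product inequality)**.** *Let $z_1,\dots,z_N$ be independent, with laws $\mu_1,\dots,\mu_N$ and $N\ge2$. For $i\ne j$, let $k_{ij}\ge0$ be measurable functions and $w_{ij}\ge0$ be constants such that*

$$\int k_{ij}(z,\zeta)\,\mu_i(d\zeta)\le w_{ij}\ \text{ for all }z,\qquad\sum_{j\ne i}w_{ij}\le1.\tag{16}$$

*Then*

$$\mathbb E\left[\prod_{i=1}^N\Big(\sum_{j\ne i}k_{ij}(z_j,z_i)\Big)^{1/400}\right]\le1.\tag{17}$$

For example, let $\hat p_{-i}$ be a leave-one-out kernel density estimate with any fixed probability kernel, and let the data be i.i.d. from any density $p$. Then $\prod_i(\hat p_{-i}(z_i)/p(z_i))^{1/400}$ has mean at most one.

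The additive form of the factors is essential. Let the $z_i$ be fair bits, and let every factor equal $2\cdot\mathbf 1\{\sum_jz_j\text{ is even}\}$. The $i$th factor has mean one given all the other variables, yet no exponent above $1/N$ is valid.

The proof has three ingredients. We first order the variables so that earlier sums put little weight on any later variable. We then delete a few terms at random, which produces a martingale at the cost of a quadratic variation term. Finally, we pay that cost using the strict concavity of the square root.

The ordering is a weighted form of that of Matula and Beck (1983). Random selection is a standard device in decoupling (de la Peña and Giné, 1999), and Wasserman et al. (2020) average likelihood ratios over random splits. The last step is in the spirit of the pathwise martingale inequalities of Beiglböck and Siorpaes (2015).

**Lemma 7** (Ordering)**.** *The indices can be relabelled so that $\sum_{i<j}w_{ij}\le1$ for every $j$.*

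*Proof.* Set $w_{ii}=0$. For any nonempty set $C$ of indices, $\sum_{i,j\in C}w_{ij}\le|C|$. So some $j\in C$ has $\sum_{i\in C}w_{ij}\le1$. Place this $j$ last in $C$, remove it, and repeat. □

The next two lemmas concern fixed nonnegative numbers $a,u_1,\dots,u_L,v_1,\dots,v_L$, where $L\ge0$. In the application, $a$ will be the contribution of the earlier variables, $u_j$ that of a later variable, and $v_j$ the mean of $u_j$. Define

$$R=a+\sum_ju_j,\qquad\rho=\sum_jv_j,\qquad\Delta_j=u_j-v_j\mathbf 1\{\rho\le2\},\qquad V=\min\Big(7,\sum_j\Delta_j^2\Big),\tag{18}$$

and

$$\varphi(r)=\sqrt{\frac{1+r}2},\qquad\ell(r)=\frac{(\varphi(r)-1)^2}2=1+\frac{r-1}4-\varphi(r).\tag{19}$$

Note that $V$ does not depend on $a$.

**Lemma 8** (Random deletion)**.** *Let the $\xi_j$ be independent, equal to $-1$ with probability $1/96$ and to $1/95$ otherwise. Put $R^\xi=R+\sum_j\xi_j\Delta_j$. Then $R^\xi\ge-2/95$, $\mathbb E_\xi[R^\xi]=R$, and*

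$$\log R\le4\,\mathbb E_\xi[\log\varphi(R^\xi)]+\frac V{91}.\tag{20}$$

*Moreover, $R^\xi$ does not depend on $u_j$ when $\xi_j=-1$.*

*Proof.* Each $\xi_j$ has mean $0$ and variance $1/95$. Put $c_j=v_j\mathbf 1\{\rho\le2\}$, so that $\sum_jc_j\le2$. The term $u_j+\xi_j\Delta_j$ equals $c_j$ if $\xi_j=-1$, and is at least $u_j-c_j/95$ otherwise. Hence

$$R^\xi\ge T-\frac2{95},\qquad\text{where }T=a+\sum_{j:\,\xi_j\ne-1}u_j\in[0,R].\tag{21}$$

Only (20) remains, and we may assume $R>0$. Let $f(r)=4\log\varphi(r)=2\log\frac{1+r}2$. We have $f(R)\ge\log R$, and $f''\ge-2(95/93)^2$ on $[-2/95,\infty)$. By Taylor's Theorem,

$$\mathbb E_\xi[f(R^\xi)]\ge\log R-\frac{95}{93^2}\sum_j\Delta_j^2\ge\log R-\frac1{91}\sum_j\Delta_j^2.\tag{22}$$

We also need a bound that does not grow with the $\Delta_j$. By (21), $1+R^\xi\ge\frac{93}{95}(1+T)$. Concavity gives $\log(1+T)\ge(T/R)\log(1+R)$, and $\mathbb E_\xi[T]\ge\frac{95}{96}R$. Therefore

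$$\mathbb E_\xi[f(R^\xi)]\ge\tfrac{95}{48}\log(1+R)-\log4-2\log\tfrac{95}{93}.$$

Since $(1+R)^2\ge4R$ and $1+R\ge R$, the first term is at least $\frac{47}{48}\log(4R)+\frac1{48}\log R$. Thus

$$\mathbb E_\xi[f(R^\xi)]\ge\log R-\frac{\log4}{48}-\frac4{93}\ge\log R-\frac7{91}.\tag{23}$$

Together, (22) and (23) give (20). □

**Lemma 9** (Pathwise bound on $V$)**.** *There are $h_1,\dots,h_L\in[-\frac14,\frac14]$, where $h_j$ is a measurable function of $a,v_1,\dots,v_L$ and $u_1,\dots,u_{j-1}$ only, such that*

$$\frac V{320}+\sum_j\Big(h_j(u_j-v_j)+\frac15v_jh_j^2\Big)\le\ell(R).\tag{24}$$

*Proof.* The claim is trivial if $L=0$. On $[0,\infty)$ we have $\varphi^2\ge\frac12$, and so

$$\ell'=\frac{\varphi-1}{4\varphi},\qquad\ell''=\frac1{16\varphi^3},\qquad|\ell'|\le\frac14,\qquad(\ell')^2\le\frac\ell4.\tag{25}$$

First suppose $\rho>2$, and take every $h_j=1/20$. The left side of (24) is at most

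$$\frac7{320}+\frac R{20}-\frac{99\rho}{2000}\le\frac R{20}-\frac3{40}.$$

The last expression is the tangent to the convex function $\ell$ at $17/8$, so it is at most $\ell(R)$.

Now suppose $\rho\le2$. For $0\le j\le L$, set $r_j=a+\sum_{k\le j}u_k+\sum_{k>j}v_k$. Then $r_L=R$, $r_j-r_{j-1}=\Delta_j$ and $0\le r_j\le R+2$. Write $d_j=\ell'(r_{j-1})$ and $\beta_j=\ell(r_j)-\ell(r_{j-1})-d_j\Delta_j$. By convexity $\beta_j\ge0$, and for $1\le k\le L$,

$$\ell(R)=\ell(r_{k-1})+\sum_{j\ge k}(d_j\Delta_j+\beta_j).\tag{26}$$

If $R\le5$, then every $r_j$ lies in $[0,7]$, where $\ell''\ge1/128$. So $\beta_j\ge\Delta_j^2/256$. If $R>5$, then $\ell(R)\ge2-\sqrt3>\frac14$, so $V/256\le\ell(R)/8$. In both cases $V/256\le\sum_j\beta_j+\ell(R)/8$. Taking $k=1$ in (26) gives

$$\frac V{256}+\sum_jd_j\Delta_j\le\frac98\ell(R).\tag{27}$$

Next, multiply (26) by $v_k/16$, sum over $k$ and discard the $\beta_j$. With $\rho_j=\sum_{k\le j}v_k\le2$, we get

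$$\frac1{16}\sum_jv_j\ell(r_{j-1})+\sum_j\frac{\rho_j}{16}d_j\Delta_j\le\frac18\ell(R).\tag{28}$$

Set $h_j=\frac45(1+\rho_j/16)d_j$. Adding (27) and (28) and multiplying by $4/5$ gives

$$\frac V{320}+\sum_j\Big(h_j\Delta_j+\frac1{20}v_j\ell(r_{j-1})\Big)\le\ell(R).$$

Finally, $|h_j|\le|d_j|$. So (25) gives $|h_j|\le\frac14$ and $\ell(r_{j-1})\ge4h_j^2$, which proves (24). □

*Proof of Theorem 6.* We may assume equality in both parts of (16). Indeed, we can raise the $w_{ij}$ until each row sums to one, and then add $w_{ij}-\int k_{ij}(z,\cdot)\,d\mu_i$ to $k_{ij}(z,\cdot)$. This only increases the product. We label the indices as in Lemma 7.

Define functions of $\zeta$ by

$$u_{ij}(\zeta)=k_{ij}(z_j,\zeta),\qquad v_{ij}(\zeta)=\mathbb E[k_{ij}(z_j,\zeta)],\qquad R_i(\zeta)=\sum_{j\ne i}u_{ij}(\zeta).$$

Both $u_{ij}$ and $v_{ij}$ have $\mu_i$-integral $w_{ij}$. They are therefore finite almost everywhere, and $\int R_i\,d\mu_i=1$.

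For each $i$ and $\zeta$, apply Lemmas 8 and 9 with $a=\sum_{j<i}u_{ij}(\zeta)$ and the sequence $(u_{ij}(\zeta),v_{ij}(\zeta))_{j>i}$. We use the same $\xi_1,\dots,\xi_N$ throughout, independent of the $z_j$. This produces functions $V_i$, $R_i^\xi$ and $h_{ij}$ of $\zeta$. We now construct three positive random variables, each with mean at most one.

*First factor.* Call $i$ *selected* if $\xi_i=-1$, and set

$$M^\xi=\prod_{i\text{ selected}}\varphi(R_i^\xi(z_i))\exp\Big(1-\int\varphi(R_i^\xi)\,d\mu_i\Big).$$

Fix $\xi$. Reveal all the unselected variables first, and then the selected ones in increasing order. By Lemma 8, the function $R_i^\xi$ does not involve any selected $z_j$ with $j>i$. For selected $i$, it is therefore known before $z_i$ is revealed. Each factor of $M^\xi$ has a conditional mean of the form $qe^{1-q}\le1$, so $\mathbb E[M^\xi]\le1$.

By Jensen's Inequality, $M_1=\exp(\mathbb E_\xi[\log M^\xi])$ also has mean at most one. The function $R_i^\xi$ does not involve $\xi_i$, and $\mathbb E_\xi[\varphi(R_i^\xi)]\le\varphi(R_i)$ by concavity. By (19), $1-\int\varphi(R_i)\,d\mu_i=\int\ell(R_i)\,d\mu_i$. Hence

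$$96\log M_1\ge\sum_i\Big(\mathbb E_\xi[\log\varphi(R_i^\xi(z_i))]+\int\ell(R_i)\,d\mu_i\Big).\tag{29}$$

*Second factor.* Define $M_2$ by

$$35\log M_2=\sum_i\Big(V_i(z_i)-\frac{91}{80}\int V_i\,d\mu_i\Big).\tag{30}$$

The function $V_i$ depends only on the $z_j$ with $j>i$, and $0\le V_i/35\le\frac15$. As $e^x\le1+\frac{91}{80}x$ on $[0,\frac15]$, we have

$$\mathbb E\big[e^{V_i(z_i)/35}\,\big|\,z_{i+1},\dots,z_N\big]\le\exp\Big(\frac{91}{80}\int\frac{V_i}{35}\,d\mu_i\Big).$$

Revealing the variables in decreasing order gives $\mathbb E[M_2]\le1$.

*Third factor.* Define $M_3$ by

$$3\log M_3=-\sum_j\sum_{i<j}\int\Big(h_{ij}(u_{ij}-v_{ij})+\frac15v_{ij}h_{ij}^2\Big)d\mu_i.\tag{31}$$

Fix $j$. By Lemma 7, the measures $u_{ij}\,d\mu_i$ with $i<j$ have total mass at most one. Jensen's Inequality, with the remaining mass placed at zero, gives

$$\exp\Big(-\frac13\sum_{i<j}\int h_{ij}u_{ij}\,d\mu_i\Big)\le1+\sum_{i<j}\int(e^{-h_{ij}/3}-1)\,u_{ij}\,d\mu_i.\tag{32}$$

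The functions $h_{ij}$ depend only on $z_1,\dots,z_{j-1}$. Taking the expectation over $z_j$ therefore replaces $u_{ij}$ by $v_{ij}$ on the right. For $|h|\le\frac14$, we have $e^{-h/3}-1\le-h/3+h^2/15$. So the conditional mean of the left side of (32) is at most

$$\exp\Big(\frac13\sum_{i<j}\int\Big(-h_{ij}+\frac15h_{ij}^2\Big)v_{ij}\,d\mu_i\Big).$$

Revealing the variables in increasing order gives $\mathbb E[M_3]\le1$. Integrating Lemma 9 and summing over $i$ shows that

$$3\log M_3\ge\sum_i\int\Big(\frac{V_i}{320}-\ell(R_i)\Big)d\mu_i.\tag{33}$$

*Combining the factors.* Apply Lemma 8 at $\zeta=z_i$, followed by (29), (30) and (33). Almost surely,

$$\begin{aligned}\sum_i\log R_i(z_i)&\le4\sum_i\mathbb E_\xi[\log\varphi(R_i^\xi(z_i))]+\frac1{91}\sum_iV_i(z_i)\\&\le384\log M_1+\frac5{13}\log M_2+4\sum_i\int\Big(\frac{V_i}{320}-\ell(R_i)\Big)d\mu_i\\&\le384\log M_1+\frac5{13}\log M_2+12\log M_3.\end{aligned}\tag{34}$$

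The three coefficients sum to less than 400. Dividing by 400, exponentiating and applying Hölder's Inequality proves (17). □
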